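# Sharp Ellipsoidal Bounds on the Social Value Orientation Nash Equilibria of Two Player Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two player quadratic games in which each player minimizes a nonnegative combination of both costs, with weights set by a *social value orientation* (SVO). Calderone and Oishi bounded the equilibria along certain curves of SVO values by intersections of ellipsoids, assuming that an associated matrix is diagonalizable with positive spectrum. Under their invertibility assumptions, we show that a curve is bounded for all linear cost terms exactly when this matrix has no negative eigenvalue. A family of ellipsoids through the endpoints of the curve then intersects in its convex hull. For positive definite cost matrices, we find the exact worst-case threshold for boundedness over all cooperative SVO values, in terms of the coupling within each cost and the mismatch between the two costs. Below the threshold, one explicit ellipsoid contains every equilibrium. Given a common coupling bound, and with each cost normalized to have minimum zero, we also find the exact worst-case ratio of the total equilibrium cost to its optimum. Neither the threshold nor the ratio depends on the dimension. We apply the bounds to a class of open-loop linear quadratic games with a shared interaction cost.

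## 1 Introduction

An autonomous agent that works alongside a person seldom knows how cooperative that person will be. A useful prediction of their joint behavior should therefore hold over a whole range of cooperation levels. Social value orientation (Liebrand and McClintock, 1988) describes such a level by an angle, and Schwarting et al. (2019) used it in game theoretic models of driving.

Calderone and Oishi (2024) analyzed the resulting *SVO-Nash equilibria* in two player quadratic games. They organized the equilibria into curves, each governed by one matrix. When that matrix is diagonalizable with positive spectrum, they placed the curve inside two ellipsoids built from its eigenvectors (their Props. 4 and 5). They also showed that negative eigenvalues cause blow-ups. Their ellipsoids change from curve to curve, and they derived the spectral hypothesis from the costs for only one curve (their Prop. 6). Their Remark 4 leaves further guarantees open.

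Other work has bounded the effect of mixing objectives in different settings. Chen et al. (2011) bound the price of anarchy of altruistic games by smoothness arguments. Zamani et al. (2024) describe the possible minimizers of a sum of convex functions, which corresponds to both players using the same weights.

Some of our tools come from robust control. Calafiore and El Ghaoui (2004) compute ellipsoidal bounds for uncertain linear equations by semidefinite relaxation. Our multipliers are a form of the scalings of Fan et al. (1991), whose exactness was studied by Meinsma et al. (1997). We use a factorization lemma developed by Rantzer (1996), Iwasaki et al. (2000), and Chao and Vandenberghe (2016). Henrion (2011) treats semidefinite descriptions of convex hulls of rational curves. Propositions 1 and 2 adapt these ideas to SVO games. Propositions 3 and 4, our principal results, rest on separate arguments.

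The contributions of this paper are:

1. the exact boundedness condition and an optimal ellipsoidal bound for each curve (Prop. 1);
2. for positive definite costs, one explicit ellipsoid containing all cooperative equilibria, valid up to the exact worst-case threshold (Props. 3 and 5);
3. for positive definite costs with a common coupling bound, the exact worst-case total cost of these equilibria (Prop. 4).

Sections 2–4 set up the game and its equilibrium curves. Section 5.1 gives the bounds, and Section 5.2 shows where they must fail. Section 6 treats trajectory coordination, and Section 7 concludes. Most proofs are in Section 8.

## 2 Social Value Orientation

A player with cost $J_i$ and orientation $\theta_i$ minimizes $\cos\theta_i\,J_i+\sin\theta_i\,J_{-i}$ over their own action. We work in the *cooperative square* $\theta=(\theta_1,\theta_2)\in[0,\pi/2]^2$. After division by a positive constant, player $i$ minimizes $\omega_iJ_1+(1-\omega_i)J_2$, where

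$$\omega_1=\frac{\cos\theta_1}{\cos\theta_1+\sin\theta_1},\qquad \omega_2=\frac{\sin\theta_2}{\cos\theta_2+\sin\theta_2}.$$

Each $\omega_i$ sweeps $[0,1]$ monotonically. Rescaling one cost by a positive constant, or exchanging the two costs, only relabels the points of the square.

## 3 Nash Equilibria of Quadratic Games

Let $u=(u_1,u_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, $d=d_1+d_2$, and

$$J_j(u)=\tfrac12u^\top M_ju+c_j^\top u,\qquad M_j=M_j^\top .$$

We write $\operatorname{sym}X=\frac12(X+X^\top)$ and $\|v\|_P^2=v^\top Pv$. Block structure always refers to the splitting $d=d_1+d_2$. With $\Pi_i$ the projection onto block $i$, set

$$\mathbf M=M_1\Pi_1+M_2\Pi_2,\qquad \mathbf N=M_2\Pi_1+M_1\Pi_2 .$$

**Assumption 1.** $M_1$ and $M_2$ are invertible. When we discuss the curves $\Gamma_\phi$ below, $\mathbf M$ and $\mathbf N$ are also invertible.

**Assumption 2** (only where stated). $M_1,M_2\succ0$.

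The second is Assump-1c of Calderone and Oishi. We follow their notation: $\mathbf u_j=-M_j^{-1}c_j$, the Nash equilibrium is $\mathbf u_{\rm N}$, and the altruistic Nash equilibrium (with the costs exchanged) is $\mathbf u_{\rm A}$. Under Assumption 2, $\mathbf u_{\rm S}$ denotes the minimizer of $J_1+J_2$.

## 4 SVO Nash Equilibria

With $\Omega=\operatorname{blkdg}(\omega_1I,\omega_2I)$, the first order conditions are

$$g_\theta(u):=\Omega\nabla J_1(u)+(I-\Omega)\nabla J_2(u)=F_\theta u+f_\theta=0,\tag{1}$$

where $F_\theta=\Omega M_1+(I-\Omega)M_2$ and $f_\theta=\Omega c_1+(I-\Omega)c_2$. We call a solution $\mathbf u_\theta$ an *SVO-equilibrium*. Solutions coincide with Nash equilibria whenever the diagonal blocks of $F_\theta$ are positive definite, which is automatic under Assumption 2. The four corners of the square give $\mathbf u_{\rm N},\mathbf u_{\rm A},\mathbf u_1,\mathbf u_2$.

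Let $H_\phi=\operatorname{blkdg}(\cos\phi\,I,\sin\phi\,I)$ for $\phi\in(0,\pi/2)$. Calderone and Oishi use two families of curves, $\Gamma_\phi$ and $\Gamma_\psi$. Along either one, (1) becomes

$$K(u-e_0)+t(u-e_\infty)=0,\qquad t\in[0,\infty],\tag{2}$$

where $t=\infty$ means $u=e_\infty$, and the data are as follows.

| Curve | SVO values | $K$ | $(e_0,e_\infty)$ |
|---|---|---|---|
| $\Gamma_\phi$ | $\tan\theta_1=t\cos\phi,\ \tan\theta_2=t\sin\phi$ | $(\mathbf MH_\phi^{-1}\mathbf N^{-1})^\top$ | $(\mathbf u_{\rm N},\mathbf u_{\rm A})$ |
| $\Gamma_\psi$ | $\tan\theta_1=t\cos\psi,\ \cot\theta_2=t\sin\psi$ | $(M_1H_\psi^{-1}M_2^{-1})^\top$ | $(\mathbf u_1,\mathbf u_2)$ |

In both cases $K$ is invertible, and $e_0,e_\infty$ can be prescribed freely by choosing $c_1,c_2$.

## 5 Set of SVO Equilibria

### 5.1 Case 1: Bounded SVO Equilibria

#### 5.1.1 Bounds along a Curve

We first allow complex eigenvalues and Jordan blocks. Define

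$$\mathcal P(K)=\{P\in\mathbb R^{d\times d}:\ \operatorname{sym}P\succ0,\ \operatorname{sym}(PK)\succeq0\}.$$

**Proposition 1 (Exact curve bound).** Let $\Gamma$ be a curve (2). The following are equivalent:

(i) $K$ has no eigenvalue in $(-\infty,0)$;

(ii) $\Gamma$ is bounded for every choice of $c_1,c_2$;

(iii) $\mathcal P(K)$ is nonempty.

When they hold,

$$\operatorname{conv}\Gamma=\bigcap_{P\in\mathcal P(K)}\{u:\ (u-e_0)^\top P(u-e_\infty)\le0\}.\tag{3}$$

*Proof.* See Appendix 8.2.

Each set in (3) is an ellipsoid with both endpoints on its boundary. No convex bound on $\Gamma$ can be smaller than their intersection.

**Remark 1.** In the setting of Calderone and Oishi, $K^\top V=V\Lambda$ with $\Lambda$ positive diagonal, and their norm is defined by $P=VV^\top$. Since $PK=V\Lambda V^\top$, this $P$ belongs to $\mathcal P(K)$. Their bound is the intersection of the $P$-balls of radius $r=\|e_\infty-e_0\|_P$ about $e_0$ and $e_\infty$. The corresponding member of (3) is the ball of radius $r/2$ about the midpoint. Apart from the two endpoints, it already lies inside both of their balls.

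#### 5.1.2 Bounds over a Rectangle

We now let the two orientations vary independently over a rectangle

$$\Theta=[\theta_1^-,\theta_1^+]\times[\theta_2^-,\theta_2^+]$$

of positive area in the square. We call $\Theta$ *regular* if $F_\theta$ is invertible throughout it. Let $\mathcal C$ be the cone of block diagonal matrices $S$ with $\operatorname{sym}S\succeq0$, and put

$$q_S(u)=g_{\theta^-}(u)^\top S\,g_{\theta^+}(u).$$

A *certificate* for $\Theta$ is an $S\in\mathcal C$ with $\operatorname{sym}(F_{\theta^-}^\top SF_{\theta^+})\succ0$.

**Proposition 2 (Uniform bound).**

(a) A point $u$ is an SVO-equilibrium for some $\theta\in\Theta$ if and only if $q_S(u)\le0$ for all $S\in\mathcal C$. Every $q_S$ vanishes at the equilibria of the four corners of $\Theta$.

(b) If $S$ is a certificate, then $\Theta$ is regular and the ellipsoid $\{q_S\le0\}$ contains all of its equilibria.

(c) If $\min(d_1,d_2)=1$, every regular rectangle has a certificate. In any dimension, a regular rectangle is a finite union of rectangles that have certificates.

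*Proof.* See Appendix 8.3.

For the full square, after transposing the second block of $S$, the certificate condition and the bound read

$$\operatorname{sym}(M_1SM_2)\succ0,\qquad (\mathbf u_\theta-\mathbf u_1)^\top M_1SM_2(\mathbf u_\theta-\mathbf u_2)\le0.\tag{4}$$

For example, the running scalar game of Calderone and Oishi has

$$M_1=\begin{bmatrix}3&-1\\-1&2\end{bmatrix},\quad M_2=\begin{bmatrix}1.7&0.5\\0.5&2.2\end{bmatrix},\quad M_1M_2=\begin{bmatrix}4.6&-0.7\\-0.7&3.9\end{bmatrix}\succ0 .$$

So $S=I$ bounds all of its equilibria at once. Here $\det(\mathbf M+s\mathbf N)=7.1+8.49s+3.9s^2$ has no real root, so the spectrum at $\phi=\pi/4$ is not real.

#### 5.1.3 Eigenvalue Considerations

Under Assumption 2, two features of the costs decide when a certificate is guaranteed. Let $\bar M$ denote the block diagonal part of $M\succ0$. The *coupling* of $M$ is

$$\rho(M)=\big\|M_{11}^{-1/2}M_{12}M_{22}^{-1/2}\big\|<1 .$$

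Equivalently, it is the least $\rho$ such that $(1-\rho)\bar M\preceq M\preceq(1+\rho)\bar M$. The *mismatch* of the game is

$$\kappa=\lambda_{\max}/\lambda_{\min},$$

where $\lambda_{\max},\lambda_{\min}$ are the extreme eigenvalues of $M_1^{-1}M_2$. These quantities are unchanged when a player changes coordinates or a cost is rescaled.

**Proposition 3 (Explicit ellipsoid).** Let Assumption 2 hold, and let $\rho(M_j)\le\rho_j$ with $0<\rho_1\le\rho_2<1$, exchanging the costs if necessary. Set

$$p=\rho_1^2,\qquad q=\min\Big\{\rho_2^2,\ \frac1{2-p}\Big\},\qquad \Phi(\rho_1,\rho_2)=\frac{1-pq}{\sqrt{pq(1-p)(1-q)}} .$$

Suppose that

$$\sqrt\kappa+\frac1{\sqrt\kappa}<\Phi(\rho_1,\rho_2).\tag{5}$$

Then (4) holds for every $\theta\in[0,\pi/2]^2$ with

$$S=\Big[(1-2p+pq)\,\bar M_1+(1-2q+pq)\,\gamma\bar M_2\Big]^{-1},\qquad \gamma=\sqrt{\frac{p(1-q)}{q(1-p)\,\lambda_{\min}\lambda_{\max}}}\,.\tag{6}$$

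In particular, each $\theta$ has exactly one equilibrium. All equilibria lie in one ellipsoid, which has $\mathbf u_{\rm N},\mathbf u_{\rm A},\mathbf u_1,\mathbf u_2$ on its boundary.

*Proof.* See Appendix 8.4.

Proposition 5 will show that $\Phi$ cannot be increased for any $\rho_1,\rho_2,d_1,d_2$. Two special cases are

$$\Phi(\rho,\rho)=1+\frac1{\rho^2},\qquad\qquad \Phi(\rho_1,\rho_2)=\frac2{\rho_1}\ \ \text{ if }\ \rho_2^2\ge\frac1{2-\rho_1^2}.$$

Thus one weakly coupled cost is enough, however strongly coupled the other is, provided that $\sqrt\kappa+1/\sqrt\kappa<2/\rho_1$.

A negative eigenvalue of $K$ makes some $F_\theta$ singular. Proposition 3 therefore gives an eigenvalue guarantee of the kind requested in Remark 4 of Calderone and Oishi.

**Corollary 1.** Under the hypotheses of Prop. 3, the matrices $\mathbf M,\mathbf N$ are invertible, no curve has a negative eigenvalue, and (3) holds for every $\phi$ and $\psi$.

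**Remark 2.** For $S=I$, the first condition in (4) asks that a Jordan product be positive definite. Strang (1962) bounded the eigenvalues of such products using the spectra of the two factors. Condition (5) places no restriction on the condition numbers of $M_1$ and $M_2$ themselves.

#### 5.1.4 Size of the Equilibrium Set

We next measure how far an equilibrium can be from the prosocial solution. Add constants so that $J_j(u)=\frac12\|u-\mathbf u_j\|_{M_j}^2$, and let $J=J_1+J_2$.

**Proposition 4 (Exact worst-case cost).** Let Assumption 2 hold. Suppose that $\rho(M_1),\rho(M_2)\le\rho<1$ and $\lambda^{-1}M_1\preceq M_2\preceq\lambda M_1$, where $\lambda\ge1$ and $\rho^2(\lambda+\lambda^{-1}-1)<1$. Set

$$\alpha=\frac{\lambda-1}{2\sqrt\lambda},\qquad \beta=\frac{\rho}{\sqrt{1-\rho^2}},\qquad h=\sqrt{1+\alpha^2+\beta^2}-\alpha-\beta .$$

Then $h>0$, each $\theta\in[0,\pi/2]^2$ has exactly one equilibrium, and

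$$J(\mathbf u_\theta)\le\Big(1+\frac1{h^2}\Big)J(\mathbf u_{\rm S}).\tag{7}$$

Equivalently, $\|\mathbf u_\theta-\mathbf u_{\rm S}\|_{M_1+M_2}^2\le2J(\mathbf u_{\rm S})/h^2$. For every admissible $(\rho,\lambda)$, equality is attained at $\theta=(0,0)$ by a game with $d_1=d_2=1$ and $J(\mathbf u_{\rm S})>0$.

*Proof.* See Appendix 8.5.

**Remark 3.** The factor in (7) equals $1+\lambda$ when $\rho=0$, and $2/(1-\rho)$ when $\lambda=1$. Since selfish players attain it, no cooperative orientation has a worse guarantee than selfishness over this class. Rescaling $J_2$ by $(\lambda_{\min}\lambda_{\max})^{-1/2}$ allows $\lambda=\sqrt\kappa$. The hypothesis then becomes (5) with $\rho_1=\rho_2=\rho$, and (7) applies to the rescaled total cost.

### 5.2 Case 2: Unbounded SVO Equilibria

We now show that regularity is necessary for boundedness under generic linear terms, and that (5) is the exact worst-case threshold.

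**Proposition 5 (Sharpness).**

(a) Suppose $F_{\theta^*}$ is singular for some $\theta^*\in\Theta$. Then the equilibria over $\Theta$ are unbounded for all $(c_1,c_2)$ outside a hyperplane.

(b) For all $d_1,d_2\ge1$ and $0<\rho_1\le\rho_2<1$, some game with $M_j\succ0$ and $\rho(M_j)\le\rho_j$ has equality in (5) and unbounded equilibria over the square.

*Proof.* (a) The determinant of $F_\theta$ is a polynomial in $\omega$ that equals $\det M_1\ne0$ at $\omega=(1,1)$. So $F_\theta$ is invertible on a dense subset of $\Theta$. Take $\xi\ne0$ with $\xi^\top F_{\theta^*}=0$. On that subset,

$$\xi^\top(F_\theta-F_{\theta^*})\mathbf u_\theta=-\xi^\top f_\theta .$$

Hence $\|\mathbf u_\theta\|\to\infty$ as $\theta\to\theta^*$, unless $\xi^\top f_{\theta^*}=0$. This is a nontrivial linear condition on $(c_1,c_2)$, as the choice $c_1=c_2=\xi$ shows.

(b) With $p,q$ as in Prop. 3, take

$$M_1=\begin{bmatrix}1&1\\1&1/p\end{bmatrix},\qquad M_2=\begin{bmatrix}1/q&1\\1&1\end{bmatrix}.$$

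The couplings are $\sqrt p$ and $\sqrt q$. The eigenvalues of $M_1^{-1}M_2$ are the roots of

$$\chi(\lambda)=(1-pq)\lambda-p(1-q)-q(1-p)\lambda^2 .\tag{8}$$

Their sum divided by the square root of their product is $\Phi$, so $\sqrt\kappa+1/\sqrt\kappa=\Phi$. The matrix $F_{(0,0)}$ has all entries equal to one, and (a) applies.

In higher dimensions, append the same identity blocks to both costs. This preserves the couplings. It also preserves $\kappa$, because $\chi(1)=(1-p)(1-q)>0$ places $1$ between the roots. ∎

The blow-up can be moved into the open square with an arbitrarily small change in $\kappa$. Replace the diagonal of $M_1$ by $\big(1-\varepsilon,\ 1/(p(1-\varepsilon))\big)$. The coupling is unchanged and $\det F_{(0,0)}=-\varepsilon<0<\det M_1$, so $\det F_\theta$ changes sign inside the square.

**Remark 4.** The first statement of Prop. 2(c) fails for $d_1=d_2=2$, even under Assumption 2. Let $P,Q$ be rank one orthogonal projections of $\mathbb R^2$ with no common eigenvector, and set

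$$L=\begin{bmatrix}I&-I\\-I&I\end{bmatrix},\quad M_1=L+\operatorname{blkdg}(P,Q),\quad M_2=L+\operatorname{blkdg}(I-P,I-Q).$$

Every $F_\theta$ is symmetric positive semidefinite. A null vector would have the form $(v,v)$ with $v$ an eigenvector of both $P$ and $Q$. So every $F_\theta$, including $M_1$ and $M_2$, is positive definite.

On vectors $(v,v)$, however, $M_1SM_2$ has the quadratic form of $PS_1(I-P)+QS_2(I-Q)$, where $S=\operatorname{blkdg}(S_1,S_2)$. This matrix has trace zero, so the square has no certificate.

## 6 Applications: Open-loop LQ Games

Trajectory coordination often leads to indefinite cost matrices, so we drop Assumption 2. Suppose each agent controls its own stacked trajectory $x_i=x_i^0+G_iu_i$ and has cost

$$J_i=\tfrac12\|u_i\|_{R_i}^2+\tfrac12\sum_{k=1}^2\|x_k-\bar x_k^i\|_{Q_{ik}}^2+\tfrac12x^\top Q^{\rm sh}x .$$

The symmetric interaction matrix $Q^{\rm sh}$ is shared by both agents and may be indefinite. If $R_i\succ0$ and $Q_{ii}\succeq Q_{-i,i}$, then

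$$M_1-M_2=\operatorname{blkdg}(T_1,-T_2),\qquad T_i=R_i+G_i^\top(Q_{ii}-Q_{-i,i})G_i\succ0 .\tag{9}$$

The collision avoidance example in Section 6.2 of Calderone and Oishi has this form. For these games the certificate is exact in every dimension and has a closed form.

**Proposition 6.** Assume (9), and let $T=F_{\theta^-}-F_{\theta^+}$. The following are equivalent:

(i) $\Theta$ is regular;

(ii) $T^{-1}F_{\theta^-}$ has no eigenvalue in $[0,1]$;

(iii) $T^{-1}$ is a certificate for $\Theta$.

When they hold, every equilibrium over $\Theta$ satisfies

$$(\mathbf u_\theta-\mathbf u_{\theta^-})^\top F_{\theta^-}T^{-1}F_{\theta^+}(\mathbf u_\theta-\mathbf u_{\theta^+})\le0 .$$

*Proof.* The matrix $F_\theta=M_2+\operatorname{blkdg}(\omega_1T_1,-\omega_2T_2)$ is symmetric. Since $\omega_1$ decreases with $\theta_1$ and $\omega_2$ increases with $\theta_2$, the matrix $T$ is block diagonal and positive definite.

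For $w\in[0,1]$, the matrix $F_{\theta^-}-wT$ equals $F_\theta$ for some $\theta\in\Theta$. So (i) implies (ii). With the symmetric matrix $C=T^{-1/2}F_{\theta^-}T^{-1/2}$,

$$F_{\theta^-}T^{-1}F_{\theta^+}=T^{1/2}C(C-I)T^{1/2}.$$

This is positive definite under (ii), which gives (iii). Proposition 2(b) gives (i) and the bound. ∎

For $\Theta=[0,\bar\theta]^2$, condition (ii) says that $F_\theta$ is invertible on the segment $\theta_1=\theta_2\le\bar\theta$. Checking equal orientations therefore suffices for the entire square $\Theta$.

## 7 Discussion & Conclusion

Along a single curve, ellipsoids through the endpoints recover the convex hull whenever there is no negative eigenvalue. For positive definite costs, coupling and mismatch determine exactly when boundedness can be guaranteed over all cooperative orientations. The same quantities give the exact worst-case total cost under a common coupling bound.

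These guarantees are sharp over classes of games. An individual game may violate (5) and remain bounded, in which case Prop. 2 still applies. Natural next questions are the sharp version of (7) for unequal couplings and the corresponding threshold for more than two players.

## 8 Appendix

### 8.1 Two Lemmas

We use the elementary fact that

$$\operatorname{tr}(SY)\le0\ \text{ whenever }\operatorname{sym}S\succeq0\quad\iff\quad Y=Y^\top\preceq0 .\tag{10}$$

Indeed, testing skew $S$ forces symmetry, and testing $S\succeq0$ gives the sign.

The first lemma is a real form of a known factorization; compare Chao and Vandenberghe (2016, Theorem 1). We include a proof by Krein's extension argument.

**Lemma 1.** Let $X,Y\in\mathbb R^{n\times r}$ with $YX^\top$ symmetric and negative semidefinite. There are an orthonormal basis $o_1,\dots,o_r$ of $\mathbb R^r$ and numbers $w_k\in[0,1]$ such that $(1-w_k)Xo_k+w_kYo_k=0$.

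*Proof.* Put $C=X-Y$ and $T=X+Y$. Then $TT^\top\preceq CC^\top$, and $TC^\top$ is symmetric. So $C^\top\xi\mapsto T^\top\xi$ is a well-defined contraction from $\mathcal L=\operatorname{range}C^\top$ into $\mathbb R^r=\mathcal L\oplus\mathcal L^\perp$, and its first component $R_1$ is symmetric. Its second component can be written as $N\Xi$, where $\Xi=(I-R_1^2)^{1/2}$ and $\|N\|\le1$. The matrix

$$R=\begin{bmatrix}I&0\\0&N\end{bmatrix}\begin{bmatrix}R_1&\Xi\\\Xi&-R_1\end{bmatrix}\begin{bmatrix}I&0\\0&N^\top\end{bmatrix}$$

extends this map. It is a symmetric contraction because the middle factor is symmetric and orthogonal. Thus $T=CR$. Take orthonormal eigenvectors $Ro_k=\sigma_ko_k$ and set $w_k=(1+\sigma_k)/2$. ∎

The second lemma is a variant of Wielandt's inequality (Horn and Johnson, 2013, Section 7.4).

**Lemma 2.** If $M\succ0$ and $\rho(M)\le\rho<1$, then for all $v,w$ and all $\tau>0$,

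$$(1-\rho^2)\,v^\top\bar Mw\le v^\top Mw+\frac\rho2\big(\tau\|v\|_M^2+\tau^{-1}\|w\|_M^2\big).$$

*Proof.* With $n_\pm=\sqrt\tau\,v\pm w/\sqrt\tau$,

$$4v^\top\bar Mw=\|n_+\|_{\bar M}^2-\|n_-\|_{\bar M}^2\le\frac{\|n_+\|_M^2}{1-\rho}-\frac{\|n_-\|_M^2}{1+\rho}.$$

Expanding the right side gives the claim. ∎

### 8.2 Proof of Prop. 1

*(i) ⇔ (ii).* Under (i), the matrix $(1-w)I+wK$ is invertible for all $w\in[0,1]$. So $\Gamma(t)$ is continuous on $[0,\infty]$, and $\Gamma$ is compact. Conversely, suppose $\xi^\top K=-t_0\xi^\top$ with $t_0>0$ and $\xi\neq0$. Then (2) gives

$$(t-t_0)\,\xi^\top(\Gamma(t)-e_0)=t\,\xi^\top(e_\infty-e_0),$$

so $\Gamma$ is unbounded whenever $\xi^\top(e_\infty-e_0)\ne0$.

*(iii) ⇒ (i).* If $Kz=-t_0z$ with $t_0>0$ and $z\ne0$, then $z^\top PKz<0$ whenever $\operatorname{sym}P\succ0$.

*(i) ⇒ (iii) and (3).* Let $P\in\mathcal P(K)$ and $u=\Gamma(t)$ with $0<t<\infty$. Then

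$$(u-e_0)^\top P(u-e_\infty)=-t^{-1}(u-e_0)^\top PK(u-e_0)\le0 .$$

The left side vanishes at the endpoints, so each ellipsoid contains $\operatorname{conv}\Gamma$. It remains to show that every $v\notin\operatorname{conv}\Gamma$ is excluded by some $P\in\mathcal P(K)$. This also proves (iii).

Write $P=(SK)^\top$. Then $P\in\mathcal P(K)$ exactly when $\operatorname{sym}S\succeq0$ and $\operatorname{sym}(SK)\succ0$. Suppose no such $P$ excludes $v$. Then the convex cone

$$\big\{\big(\operatorname{sym}(SK),\ (v-e_\infty)^\top SK(v-e_0)\big):\ \operatorname{sym}S\succeq0\big\}$$

misses the open cone of pairs consisting of a positive definite matrix and a positive number. Separation and (10) give $Z\succeq0$ and $\tau\ge0$, not both zero, such that

$$K\big[Z+\tau(v-e_0)(v-e_\infty)^\top\big]$$

is symmetric and negative semidefinite. Factor

$$\begin{bmatrix}Z&0\\0&0\end{bmatrix}+\tau\begin{bmatrix}v\\1\end{bmatrix}\begin{bmatrix}v\\1\end{bmatrix}^\top=UU^\top,$$

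and apply Lemma 1 to $X=[\,I\ \ {-e_\infty}]\,U$ and $Y=K[\,I\ \ {-e_0}]\,U$. After multiplying $U$ on the right by an orthogonal matrix, each of its columns $(z_k,\eta_k)$ satisfies

$$(1-w_k)(z_k-\eta_ke_\infty)+w_kK(z_k-\eta_ke_0)=0 .$$

By (i), $z_k=\eta_k\Gamma(t_k)$ with $t_k=(1-w_k)/w_k\in[0,\infty]$. Since $U\ne0$, some $\eta_k$ is nonzero. The last column of $UU^\top$ now gives

$$\tau=\sum_k\eta_k^2>0,\qquad \tau v=\sum_k\eta_k^2\,\Gamma(t_k).$$

Hence $v\in\operatorname{conv}\Gamma$, a contradiction. ∎

### 8.3 Proof of Prop. 2

(a) Put $a=g_{\theta^-}(u)$ and $b=g_{\theta^+}(u)$. As $\theta$ ranges over $\Theta$, the blocks of $g_\theta(u)$ are $(1-w_i)a_i+w_ib_i$, where $(w_1,w_2)$ ranges over $[0,1]^2$.

If both blocks vanish, then for each $i$ either $a_i=0$ or $b_i$ is a nonpositive multiple of $a_i$. So $q_S(u)\le0$ for all $S\in\mathcal C$. Conversely, these inequalities and (10) make each $b_ia_i^\top$ symmetric and negative semidefinite, and Lemma 1 with $r=1$ supplies $w_i$. At a corner, $a_i=0$ or $b_i=0$ for each $i$, so $q_S=0$.

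(b) If $F_\theta z=0$ for some $\theta\in\Theta$, then (a) with zero linear terms gives $z^\top F_{\theta^-}^\top SF_{\theta^+}z\le0$. Hence $z=0$. The inclusion follows from (a).

(c) Say $d_1=1$, and suppose there is no certificate. Separation and (10) give a nonzero $Z\succeq0$ such that both diagonal blocks of $F_{\theta^+}ZF_{\theta^-}^\top$ are symmetric and negative semidefinite.

Write $Z=UU^\top$ with $U$ of full column rank. Apply Lemma 1 to the second block rows of $F_{\theta^-}U$ and $F_{\theta^+}U$. This gives $Z=\sum_kz_kz_k^\top$, where each $z_k$ is nonzero and some convex combination of $(F_{\theta^-}z_k)_2$ and $(F_{\theta^+}z_k)_2$ vanishes.

The first diagonal block is the scalar

$$\sum_k(F_{\theta^-}z_k)_1(F_{\theta^+}z_k)_1\le0 .$$

Some term is nonpositive, so a convex combination of its two factors vanishes too. That $z_k$ is a null vector of some $F_\theta$ with $\theta\in\Theta$, and $\Theta$ is not regular.

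Finally, on a regular rectangle $F_\theta$ is uniformly continuous and $F_\theta^\top F_\theta$ is uniformly positive definite. So $S=I$ is a certificate on every sufficiently small subrectangle. ∎

### 8.4 Proof of Prop. 3

By Prop. 2, it suffices to prove $\operatorname{sym}(M_1SM_2)\succ0$.

*Step 1: normalization.* Replace $M_2$ by $\gamma M_2$. Every eigenvalue of $M_1^{-1}M_2$ then has the form

$$\lambda=\mu\sqrt{\frac{p(1-q)}{q(1-p)}},\qquad \kappa^{-1/2}\le\mu\le\kappa^{1/2}.$$

For the polynomial (8), condition (5) gives

$$\chi(\lambda)=\lambda\sqrt{pq(1-p)(1-q)}\,\big(\Phi-\mu-\mu^{-1}\big)>0 .\tag{11}$$

Put $\Delta=1-pq$, $x=(1-2p+pq)/\Delta$ and $y=(1-2q+pq)/\Delta$. Then

$$1-x=\frac{2p(1-q)}\Delta,\qquad 1-y=\frac{2q(1-p)}\Delta,\qquad x+y=\frac{2(1-p)(1-q)}\Delta .\tag{12}$$

Since $p\le q\le1/(2-p)$, we have $0\le y\le x<1$ and $x>0$. Moreover $y=0$ if $q<\rho_2^2$. The matrix $D=x\bar M_1+y\bar M_2$ is positive definite, and $D^{-1}=\Delta S$.

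*Step 2: reduction to a form that is linear in the costs.* Define

$$\Psi(v,w)=(v+w)^\top(M_1w+M_2v)-v^\top Dw .$$

Given $u\ne0$, put $a=M_1u$, $b=M_2u$ and $z=D^{-1}(a-b)$. With $v=(u+z)/2$ and $w=(u-z)/2$,

$$\begin{aligned}4\Psi(v,w)&=2(a+b)^\top u-\|u\|_D^2-\|a-b\|_{D^{-1}}^2\\&\le\|a+b\|_{D^{-1}}^2-\|a-b\|_{D^{-1}}^2=4u^\top M_1D^{-1}M_2u .\end{aligned}$$

Since $v+w=u\ne0$, it is enough to show that $\Psi$ is positive definite.

*Step 3: reduction to $2\times2$ matrices.* Lemma 2 gives

$$\begin{aligned}(1-p)\,v^\top\bar M_1w&\le v^\top M_1w+\tfrac12\big(p\|v\|_{M_1}^2+\|w\|_{M_1}^2\big),\\ (1-q)\,v^\top\bar M_2w&\le v^\top M_2w+\tfrac12\big(\|v\|_{M_2}^2+q\|w\|_{M_2}^2\big).\end{aligned}$$

The first uses $\tau=\sqrt p$. The second uses $\tau=1/\sqrt q$ and holds when $q=\rho_2^2$; otherwise $y=0$ and it is not needed.

Put $x'=x/(1-p)$ and $y'=y/(1-q)$, and substitute these bounds into $\Psi$. No block diagonal parts remain, so we may pass to a basis in which $M_1=I$ and $M_2=\operatorname{diag}(\lambda_k)$. We obtain

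$$2\Psi(v,w)\ge\sum_k\begin{bmatrix}v_k\\w_k\end{bmatrix}^\top Q(\lambda_k)\begin{bmatrix}v_k\\w_k\end{bmatrix},$$

where

$$Q(\lambda)=\begin{bmatrix}-px'&1-x'\\1-x'&2-x'\end{bmatrix}+\lambda\begin{bmatrix}2-y'&1-y'\\1-y'&-qy'\end{bmatrix}.$$

*Step 4: positivity.* Let $C=1-(1-x)(1-y)=x+y-xy>0$. By (12), $1-x-2p=-p(1-y)$. The constant coefficient of $\det Q(\lambda)$ is therefore

$$-px'(2-x')-(1-x')^2=-\frac{p+(1-x)(1-x-2p)}{1-p}=-\frac{pC}{1-p}.$$

By symmetry, the coefficient of $\lambda^2$ is $-qC/(1-q)$. The coefficient of $\lambda$ is

$$(2-x')(2-y')+pq\,x'y'-2(1-x')(1-y')=2-\Delta x'y'=\frac{\Delta C}{(1-p)(1-q)},$$

again by (12). Hence

$$\det Q(\lambda)=\frac{C\,\chi(\lambda)}{(1-p)(1-q)}.$$

The set $\{\chi>0\}$ is an interval containing $1$, and $Q(\lambda)$ is definite on it. The form $Q(1)$ takes the value $x+y>0$ at the vector $(1,-1)$. By continuity, $Q(\lambda)\succ0$ on the whole interval. By (11), every $\lambda_k$ lies in this interval, so $\Psi$ is positive definite. ∎

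### 8.5 Proof of Prop. 4

The hypothesis is equivalent to $2\alpha\beta<1$, and hence to $h>0$.

*Step 1: an energy identity.* Translate so that $\mathbf u_{\rm S}=0$, and put

$$M=\tfrac12(M_1+M_2),\qquad E=\tfrac12(M_2-M_1),\qquad g=\nabla J_1(0)=-\nabla J_2(0).$$

Then $-\eta M\preceq E\preceq\eta M$ with $\eta=(\lambda-1)/(\lambda+1)$, and $\alpha=\eta/\sqrt{1-\eta^2}$. Simultaneous diagonalization of $M$ and $E$ gives

$$J(0)=\tfrac12g^\top(M_1^{-1}+M_2^{-1})g=g^\top(M-EM^{-1}E)^{-1}g .$$

Also $J(u)=J(0)+\|u\|_M^2$.

Let $u\ne0$ solve (1). Set $v=\Omega u$, $w=(I-\Omega)u$, $z=v-w$, and

$$r=\|u\|_M,\qquad \zeta=\frac{\|z\|_M}r,\qquad \sigma=\frac{z^\top Eu}{r^2},\qquad \nu=\sqrt{\zeta^2-\sigma^2}.$$

Here $|\sigma|\le\eta\zeta$, so $\nu$ is real and

$$|\sigma|\le\alpha\nu .\tag{13}$$

Multiplying (1) by $u^\top$ gives $r^2(1-\sigma)=-z^\top g$. By Cauchy–Schwarz, $\|Ez\|_{M^{-1}}^2\ge(z^\top Eu)^2/r^2$, and so $z^\top(M-EM^{-1}E)z\le r^2\nu^2$. A second application of Cauchy–Schwarz yields

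$$r(1-\sigma)\le\nu\sqrt{J(0)} .\tag{14}$$

If $\nu=0$, then $\sigma=0$ by (13), and (14) contradicts $r>0$. Thus $\nu>0$.

*Step 2: the coupling constraint.* For $j=1,2$,

$$v^\top\bar M_jw=\sum_i\omega_i(1-\omega_i)\,u_i^\top(M_j)_{ii}u_i\ge0 .$$

Optimizing over $\tau$ in Lemma 2 gives $-v^\top M_jw\le\rho\|v\|_{M_j}\|w\|_{M_j}$. Adding these two inequalities and applying Cauchy–Schwarz,

$$-2v^\top Mw\le\rho\,\big(\|v\|_{M_1}^2+\|w\|_{M_2}^2\big)^{1/2}\big(\|w\|_{M_1}^2+\|v\|_{M_2}^2\big)^{1/2}.$$

The left side equals $r^2(\zeta^2-1)/2$. The two sums in parentheses equal $r^2(1+\zeta^2\mp2\sigma)/2$. Hence

$$\zeta^2-1\le\rho\sqrt{(1+\zeta^2)^2-4\sigma^2}=\rho\sqrt{(\zeta^2-1)^2+4\nu^2}.$$

Squaring when $\zeta>1$, and trivially otherwise, we get

$$\sigma^2+\nu^2-1\le2\beta\nu .\tag{15}$$

*Step 3: a scalar inequality.* Put $k=(1-\sigma)/\nu$. Substituting $\sigma=1-k\nu$ into (13) and (15) gives

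$$\nu(k+\alpha)\ge1,\qquad \nu(1+k^2)\le2(k+\beta).$$

Therefore $k+\alpha>0$ and $1+k^2\le2(k+\alpha)(k+\beta)$. The latter rearranges to

$$(k+\alpha+\beta)^2\ge1+\alpha^2+\beta^2 .$$

Since $k+\alpha+\beta>0$, it follows that $k\ge h$. Now (14) gives $r^2\le J(0)/h^2$, which is (7). The case $u=0$ is immediate.

With zero linear terms, this bound shows that $F_\theta$ has trivial kernel. So the equilibrium exists and is unique.

*Step 4: equality.* Let $s=\sqrt{1+\alpha^2+\beta^2}$ and

$$M_1=\begin{bmatrix}s-\alpha&\beta\\\beta&s+\alpha\end{bmatrix},\qquad M_2=\begin{bmatrix}s+\alpha&\beta\\\beta&s-\alpha\end{bmatrix},\qquad c_1=-c_2=-h\begin{bmatrix}1\\1\end{bmatrix}.$$

Both matrices are positive definite, with determinant one and coupling $\beta/\sqrt{1+\beta^2}=\rho$. Since

$$\operatorname{tr}(M_1^{-1}M_2)=2+4\alpha^2=\lambda+\lambda^{-1},$$

the eigenvalues of $M_1^{-1}M_2$ are $\lambda^{\pm1}$. Here $\mathbf u_{\rm S}=0$, and substitution in (1) gives $\mathbf u_{\rm N}=(1,-1)$. Finally,

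$$J(\mathbf u_{\rm S})=2h^2(s-\beta)>0,\qquad J(\mathbf u_{\rm N})-J(\mathbf u_{\rm S})=2(s-\beta),$$

so (7) holds with equality. ∎

## References

G. Calafiore and L. El Ghaoui (2004). Ellipsoidal bounds for uncertain linear equations and dynamical systems. *Automatica* 40, 773–787.

D. Calderone and M. Oishi (2024). The impact of social value orientation on Nash equilibria of two player quadratic games. arXiv:2411.08809.

H.-H. Chao and L. Vandenberghe (2016). Semidefinite representations of gauge functions for structured low-rank matrix decomposition. arXiv:1604.02500.

P.-A. Chen, B. de Keijzer, D. Kempe, and G. Schäfer (2011). The robust price of anarchy of altruistic games. arXiv:1112.3680.

M. K. H. Fan, A. L. Tits, and J. C. Doyle (1991). Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics. *IEEE Transactions on Automatic Control* 36, 25–38.

D. Henrion (2011). Semidefinite representation of convex hulls of rational varieties. *Acta Applicandae Mathematicae* 115, 319–327.

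R. A. Horn and C. R. Johnson (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.

T. Iwasaki, G. Meinsma, and M. Fu (2000). Generalized S-procedure and finite frequency KYP lemma. *Mathematical Problems in Engineering* 6, 305–320.

W. B. G. Liebrand and C. G. McClintock (1988). The ring measure of social values. *European Journal of Personality* 2, 217–230.

G. Meinsma, Y. Shrivastava, and M. Fu (1997). A dual formulation of mixed μ and on the losslessness of (D,G) scaling. *IEEE Transactions on Automatic Control* 42, 1032–1036.

A. Rantzer (1996). On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 7–10.

W. Schwarting, A. Pierson, J. Alonso-Mora, S. Karaman, and D. Rus (2019). Social behavior for autonomous vehicles. *Proceedings of the National Academy of Sciences* 116, 24972–24978.

G. Strang (1962). Eigenvalues of Jordan products. *American Mathematical Monthly* 69, 37–40.

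M. Zamani, F. Glineur, and J. M. Hendrickx (2024). On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467.
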